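# Self-Repair without State Renewal: A Sharp Threshold for Parallel Exploration

Claude

*Autonomous unpublished manuscript*

***Abstract*— A reactive system can learn to repair itself by trying candidate repairs on spare processors. The guarantees for this approach assume that the system returns to a valid state in every round. Without that assumption, the optimal regret over $T$ rounds is $T/\mathrm{polylog}\,T$ if only the deployed repair is executed, and of order $\sqrt T$ if every candidate is executed in every round.**

**We determine what happens in between. Suppose that the candidates may be executed in a fraction $\kappa$ of the rounds. For systems with polylogarithmically many configurations, the optimal regret jumps from $T^{1-o(1)}$ to $T^{1/2+o(1)}$ as $\log(1/\kappa)$ falls below $(\log T)^{1/2\pm o(1)}$. Thus a vanishing share of spare computation recovers almost the full-information rate. On the other hand, $T^{0.99}$ rounds of full information give no polynomial improvement over having none, even for a system of constant size.**

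## I. Introduction

Seshia [1] proposed treating the repair of a running system as an online learning problem. A spare copy of the system tries candidate repairs on live inputs, a checker reports whether they succeed, and an adversarial bandit algorithm [2] chooses among them. With $m$ repairs, the regret against the best one is $O(\sqrt{Tm\log m})$.

That analysis rests on *state renewal*: each round starts in a valid state, so a repair can be judged one round at a time. Protocol endpoints, caches and controllers carry state from one input to the next. Once we stop executing a repair of such a system, we no longer know the state it would have reached, and a later trial cannot be connected to an earlier one.

Spare computation can remove this difficulty, since we could execute every candidate all the time. This paper asks how much spare computation is needed. A *configuration* is a repair together with a state of the repaired program. An *audit* executes all $N$ configurations on the input of one round. We allow $\kappa T$ audits and make the following contributions.

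- *Rare audits suffice.* We give a strategy with regret
$$\sqrt T\cdot 2^{O(\log^2 N\,\cdot\,\log^2(N\log T/\kappa))}.$$
For fixed $N$, this is $T^{1/2+o(1)}$ whenever $\log(1/\kappa)=o(\sqrt{\log T})$.

- *Polynomially rare audits do not.* With $T^{1-\delta}$ audits, however they are scheduled, the regret is at least $T/(\log T)^{O(1/\delta)}$. This already holds for $N=O(1/\delta)$.

- *A threshold.* Let $\sqrt{\log T}\le N\le 2^{(\log T)^{o(1)}}$ and $\kappa=2^{-(\log T)^a}$. The minimax regret is
$$T^{1/2+o(1)}\quad\text{if } 0<a<\tfrac12,\qquad\qquad T\cdot 2^{-(\log T)^{1-a+o(1)}}\quad\text{if } \tfrac12<a<1 .$$

**Related Work.** The closest work is that of Feige, Koren and Tennenholtz [3] on competing with finite-state policies. Under bandit feedback, they prove an upper bound of $O(\sqrt N\,T\log\log T/\log^{1/4}T)$ and a lower bound of $\Omega(T/\log^{3/2}T)$. They point out the exponential gap to the $\sqrt T$ rate under full feedback. These are our cases $\kappa=0$ and $\kappa=1$, and our results locate the gap. We borrow their ideas of guessing a state, abandoning it when it falls behind a target, and choosing a scale at random.

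Budgeted feedback is well understood for stateless actions. Label-efficient prediction has regret $O(\sqrt{T\log N/\kappa})$ [4]; see also [5], [6]. With switching costs, extra observations lower the regret exponent continuously from $2/3$ to $1/2$ [7]. In our problem the exponent jumps.

Memory-bounded experts algorithms [8], [9], [10] maintain a pool of randomly sampled experts. With state, the members of such a pool would have to be executed in every round. From [8], [9] we take the device of counting the times at which a good expert would survive if it were sampled.

Lemma 1 uses the asymmetric weighting of [11], [12]. Surplus over the best expert is also used as a resource, for a different purpose, in [13]. Our lower bound uses multi-scale noise as in [14], [3], with dyadic Laplace variables as in [15]. In [14], [3] the noise is common to all actions, so an audit cancels it. The main task in Section IV is to build a system in which the noise survives audits of every affordable length.

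## II. Framework

### A. Terminology

Let $V$ be the set of configurations, and let $N=|V|\ge2$. The input of round $t$ determines a transition map $\delta_t:V\to V$ and a reward map $r_t:V\to[0,1]$, where reward $1$ means success. These maps are arbitrary, fixed in advance, and unknown to the strategy.

A *trajectory* on an interval $J$ of rounds is a sequence $(v_t)_{t\in J}$ with $v_{t+1}=\delta_t(v_t)$. We write $\mathrm{OPT}(J)$ for the largest total reward of a trajectory on $J$.

In round $t$, a strategy chooses a *live* configuration $x_t$ and decides whether to audit. It then earns $r_t(x_t)$ and observes $r_t(x_t)$ and $\delta_t(x_t)$. If it audits, it also observes the entire maps $r_t$ and $\delta_t$. It *follows* if $x_t=\delta_{t-1}(x_{t-1})$, and it *restarts* if it draws $x_t$ uniformly from $V$.

**Definition 1** *The* regret *of a strategy is $\mathrm{OPT}([T])-E\sum_t r_t(x_t)$. We write $\mathcal R(T,N,\kappa)$ for the minimax regret of strategies that audit at most $\kappa T$ rounds.*

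An audit costs at most $N$ spare executions and reveals everything that spare executions in that round could reveal. Counting executions instead of audits therefore changes $\kappa$ by a factor of at most $N$.

Both of our theorems also hold in the model of [3], with full feedback in the audited rounds. For the upper bound, take configurations to be policy–state pairs. For the lower bound, whose rewards are binary, encode $\delta_t(v)$ in the low-order digits of the reward of action $v$.

Throughout, $\log$ is to base 2 and $x_+=\max\{x,0\}$.

### B. Overview of Approach

The optimal reward equals the sum of the best rewards of single rounds, minus the costs of committing to one trajectory over longer and longer intervals. If we cap each of these costs, we obtain a benchmark that random audits can estimate. We call the estimate a *price*.

A single live copy can nearly earn the price. Its shortfall is governed by the costs just above the cap, while the costs far above the cap are a surplus over the optimum. Choosing at random among many caps makes the net error exponentially small in their number. After roughly $\log(1/\kappa)$ caps, the error is small enough to be cancelled by occasional stretches of full information.

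Successive caps differ by a power of $1/\kappa$. Ignoring factors of $\log N$, the construction therefore costs a factor $2^{O(\log^2(1/\kappa))}$ in regret.

The lower bound nests about $\log T/\log(1/\kappa)$ levels. Each level dilutes the advantage of the best trajectory by a polylogarithmic factor. The argument works while the remaining advantage exceeds a fixed power of $\kappa$. Both arguments thus turn at $\log^2(1/\kappa)\approx\log T$.

## III. Repair with Rare Audits

Until the proof of Theorem 1, let $T\ge2$ be a power of two. Fix an integer $\ell\ge\log T+1$ and a power of two $z\ge100N\ell$. Put $\gamma=z^{-3}$.

### A. Prices

For a dyadic interval $I$ with halves $I_0,I_1$, define
$$c(I)=\mathrm{OPT}(I_0)+\mathrm{OPT}(I_1)-\mathrm{OPT}(I)\ge0,\qquad e(I)=\big(c(I)-z\sqrt{|I|}\big)_+ .$$
Both are zero for single rounds. All sums over intervals below range over dyadic intervals. Telescoping gives
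$$\mathrm{OPT}(I)=\sum_{t\in I}\mathrm{OPT}(\{t\})-\sum_{I'\subseteq I}c(I').\tag{1}$$

For any interval $J$ and any cap $\Lambda$, let
$$P(J)=\sum_{t\in J}\mathrm{OPT}(\{t\})-\sum_{I\text{ ends in }J}\big(c(I)-e(I)\big),\qquad G_\Lambda(J)=\sum_{I\text{ ends in }J}\min\{e(I),\Lambda\}.$$
We omit $J$ when it is $[T]$. Let $G=\sum_I e(I)$. By (1), $G\le T$ and $\mathrm{OPT}=P-G$.

With full information, a strategy can beat the optimum by a share of $G$.

**Lemma 1** *There is a strategy that audits every round and has regret at most $z\sqrt T-G/\ell$.*

*Proof:* Choose a block length $b$ uniformly from $\{1,2,4,\dots,T/2\}$, and put $\alpha=1/(2\sqrt b)$. For each trajectory $v$ on $[T]$, define an expert as follows.

On each dyadic block $I$ of length $b$, the expert gives a fixed weight $1$ to $v$ and an initial weight $1/(NT^2)$ to each trajectory $u$ on $I$. It plays in proportion to the weights. After round $t$, it multiplies the weight of $u$ by $1+\alpha(r_t(u_t)-r_t(v_t))$.

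The total weight is then multiplied by $1+\alpha y_t$, where $y_t$ is the expert's expected gain over $v$. It starts at $1+T^{-2}$. It ends at no less than $1$, and at no less than the weight of the best trajectory on $I$.

Let $D(I)$ be the amount by which $v$ falls short of $\mathrm{OPT}(I)$. Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$,
$$\sum_{t\in I}y_t\ge\Big(D(I)-\frac{\ln(NT^2)}{\alpha}-\alpha b\Big)_+-\frac{1}{\alpha T^2}\ge\Big(D(I)-\frac z2\sqrt b\Big)_+-\frac{2\sqrt b}{T^2}.$$

We have $c(I)\le D(I_0)+D(I_1)$. Hence the expert gains at least $\sum_{|I|=2b}e(I)-2$ over $v$. Averaged over $b$, this is at least $G/\ell-2$. Finally, run exponential weights over the $N$ experts, which costs at most $\sqrt{T\ln N}$ [16, Theorem 2.2]. ∎

Now fix $\Lambda\ge z\sqrt T$ and put $A=z^6\Lambda$. Sample each dyadic interval independently with probability $1/z$, and audit all rounds of every sampled interval.

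Define $\hat P$ and $\hat G_\Lambda$ by keeping only the terms of sampled intervals, including single rounds, and multiplying them by $z$. The *price* is
$$\pi(J)=\hat P(J)-(1-\gamma)\hat G_\Lambda(J).$$
It is additive over rounds, is at most $z$ in any one round, and is known when $J$ ends. The *loss* of a trajectory or strategy on $J$ is $\pi(J)$ minus its reward on $J$.

**Lemma 2** *With probability at least $1-T^{-2}$, the following hold for every interval $J$.*

*(a) $|\hat G_\Lambda(J)-G_\Lambda(J)|\le\gamma G_\Lambda(J)+z^5\Lambda$, and $\pi(J)\ge P(J)-G_\Lambda(J)-A/2$.*

*(b) Every trajectory on $J$ has loss at least $-A$.*

*(c) For every $\Lambda'\ge\Lambda$, the interval $J$ can be partitioned into at most $\ell\,(2+G_{\Lambda'}(J)/\Lambda')$ intervals such that, on each piece $I$, some trajectory has loss at most $G_{\Lambda'}(I)-(1-2\gamma)G_\Lambda(I)+A$.*

*Proof:* The term of $I$ in $\hat P(J)$ has range at most $z^2\sqrt{|I|}$, and $\sum_I|I|\le\ell T$. By Hoeffding's inequality, $|\hat P(J)-P(J)|\le z^3\sqrt T$ except with probability $2e^{-2z^2/\ell}$.

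The terms of $\hat G_\Lambda(J)$ lie in $[0,z\Lambda]$, and their total variance is at most $z\Lambda G_\Lambda(J)$. By Bernstein's inequality, the first claim in (a) fails with probability at most $2e^{-z/3}$. Take a union bound over $J$. On the resulting event,
$$-A/2\le\pi(J)-\big(P(J)-G_\Lambda(J)\big)\le2\gamma G_\Lambda(J)+A/2,\tag{2}$$
which completes (a).

For (b), apply (1) to the maximal dyadic subintervals of $J$. It shows that a trajectory earns at most $\sum_{t\in J}\mathrm{OPT}(\{t\})-\sum_{I\subseteq J}c(I)$. In $P(J)-G_\Lambda(J)$, the amount subtracted for $I$ is at most $\min\{c(I),2\Lambda\}$. At most $\ell$ dyadic intervals end in $J$ without being contained in it. So the trajectory earns at most $P(J)-G_\Lambda(J)+2\ell\Lambda$, and (2) gives (b).

For (c), start with the at most $2\ell$ maximal dyadic subintervals of $J$. Repeatedly halve any piece that contains an interval $I'$ with $e(I')>\Lambda'$. There are at most $G_{\Lambda'}(J)/\Lambda'$ such intervals, and each causes at most $\ell$ splits. On a final piece $I$, (1) gives $\mathrm{OPT}(I)\ge P(I)-G_{\Lambda'}(I)$. Now apply (2). ∎

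### B. Following the Price with One Copy

Divide time into *steps*. A step ends as soon as $\hat G_\Lambda$, accumulated from its first round, reaches $A/\gamma$. The steps depend on the sampled intervals but not on the live copy.

One round adds at most $\ell z\Lambda$ to $\hat G_\Lambda$. Hence, on the event of Lemma 2,
$$G_\Lambda(J)\le2A/\gamma\ \text{ for every step }J,\qquad\#\text{steps}\le2+2\gamma G/A.\tag{3}$$

Restarting after every fixed amount of loss could lose $N$ times as much as a good trajectory. The strategy in Figure 1 reduces this factor to $O(\log N)$. After a failure it doubles its tolerance per step, but only for a short time.

> **Strategy Follow($\Lambda$)**
>
> **Parameters:** $d=8N$, $\;s=10\log z$, $\;n=d^{2s}$.
>
> **Initialization:** Sample the intervals to audit. Draw $\xi$ uniformly from $\{0,\dots,s-1\}$, and put $\beta_h=2^{\xi}z^{10}A\,(d/2)^h$.
>
> Group the steps into *frames* of $n$ steps. View the steps of a frame as the leaves of a $d$-ary tree of height $2s$. When a frame begins, visit its root.
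>
> **To visit a node $u$ of height $h$,** do the following until $u$ ends.
>
> 1) If $h=0$, restart and follow. Restart again whenever the loss since the last restart exceeds $7A$.
> 2) If $h\ge1$, first visit the current child if it is already in progress. Then repeat:
>    - Restart at the beginning of the next child.
>    - Follow until the loss since this restart exceeds $\beta_{h-1}$ times the number of children entered since it.
>    - Visit the current child for its remaining rounds.

Fig. 1. **Following a price.**

Put $C=32(1+\ln d)$ and $W=8z^{20}nA$.

**Lemma 3** *Fix a sample for which Lemma 2 holds. The expected loss on any frame is at most $W$. If the frame is complete and some trajectory has loss $L$ on it, then the expected loss is at most $CL+(C+8)nA$.*

*Proof:* Consider first a visit to a leaf. By (3) and Lemma 2(c) with $\Lambda'=\Lambda$, the step splits into at most $3\ell z^9$ pieces, each having a trajectory of loss at most $5A$. By Lemma 2(b), that trajectory has loss at most $7A$ on every subinterval of its piece.

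A restart lands on this trajectory with probability $1/N$, and no further restart then occurs in the piece. Each restart accounts for loss at most $7A+z\le 8A$. The expected loss of the visit is therefore at most $24N\ell z^9A\le\beta_0$.

A visit at height $h\ge1$, excluding its recursive visits, loses at most $d(\beta_{h-1}+z)\le4\beta_h$. Given $\xi$, let $U_h$ be the expected number of visited nodes of height $h$. The expected loss is at most $4\sum_h\beta_hU_h$. Since $U_h\le d^{2s-h}$ and $\beta_0\le z^{20}A$, this is at most $W$.

For the second claim, give each step the value $A$ plus the loss of the given trajectory on that step. By Lemma 2(b), this value is nonnegative and bounds the trajectory's loss on every prefix of the step. Let $y(u)$ be the total value of the steps below $u$. At each height these totals sum to $L+nA$.

Let $Y(u)$ be the largest average of $y$ over a run of consecutive siblings beginning at $u$. Then $Y(u)\le\sum_{i\ge0}y(u+i)/(i+1)$, where $u+i$ is the $i$-th sibling after $u$. So, at each height below the root,
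$$\sum_uY(u)\le(1+\ln d)(L+nA).\tag{4}$$

Call a node $u$ of height $h$ *safe* if $Y(u)\le\beta_h$, and let $K_h$ count the unsafe nodes of height $h$. If the parent's restart at a safe child lands on the given trajectory, it lasts until the parent ends. Thus a visit makes at most $N$ restarts at safe children in expectation, and
$$U_h\le(N+1)U_{h+1}+K_h .$$
Since $(N+1)\beta_h\le\beta_{h+1}/2$ and $\beta_{2s}\le nA$, we get
$$\sum_h\beta_hU_h\le2nA+2\sum_{h<2s}\beta_hK_h .$$

Finally, $\beta_h$ is uniform over $s$ values in geometric progression with ratio 2. Therefore $E_\xi\big[\beta_h\mathbf 1\{Y(u)>\beta_h\}\big]\le2Y(u)/s$. Summing with (4) over the $2s$ heights gives $E_\xi\sum_h\beta_hK_h\le4(1+\ln d)(L+nA)$, and the claim follows. ∎

**Lemma 4** *Let $Q=z^{30}n$. The regret of Follow($\Lambda$) is at most*
$$C(G_{Q\Lambda}-G_\Lambda)-(G-G_\Lambda)+5C\gamma G+Q\Lambda .$$

*Proof:* Assume the event of Lemma 2. Apply part (c) to $[T]$ with $\Lambda'=Q\Lambda$. This gives $k\le\ell(2+G/(Q\Lambda))$ pieces, whose trajectories have total loss at most $G_{Q\Lambda}-G_\Lambda+2\gamma G+kA$.

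All but at most $k$ frames are complete and lie within one piece. By part (b), restricting the trajectories to those frames adds at most $2kA$ to their loss. Lemma 3 and (3) now bound the strategy's expected loss by
$$C(G_{Q\Lambda}-G_\Lambda+2\gamma G+3kA)+(C+8)(2A+2\gamma G)+kW.$$
We have $3CA\le W$ and $2\ell W\le\gamma Q\Lambda$. So the expected loss is at most $C(G_{Q\Lambda}-G_\Lambda)+5C\gamma G+Q\Lambda/2$.

The reward is the price minus the loss, and part (a) gives $\pi([T])\ge\mathrm{OPT}+(G-G_\Lambda)-A/2$. Failure of the event of Lemma 2 adds at most $2T\cdot T^{-2}\le1$ to the bound. ∎

### C. Combining the Caps

> **Strategy Audit($p$)**
>
> **Parameter:** an integer $p\ge1$. Put $\Lambda_j=Q^jz\sqrt T$.
>
> 1) With probability $1/z$, use the strategy of Lemma 1.
> 2) Otherwise, draw $j\in\{0,\dots,p-1\}$ with probability $q_j\propto(C/(C-1))^j$ and run Follow($\Lambda_j$).

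Fig. 2. **The combined strategy.**

Our final strategy runs independent copies of Audit($p$) on consecutive segments of the horizon.

**Theorem 1** *There is a constant $c>0$ such that the following holds. Let $T,N\ge2$ and $0<\kappa\le1$, and put $Z=N\log T/\kappa$. Then*
$$\mathcal R(T,N,\kappa)\le\sqrt T\cdot2^{O(\log^2N\,\log^2Z)}$$
*and*
$$\mathcal R(T,N,\kappa)\le O(T\log N)\cdot2^{-c\log T/(\log^2N\,\log Z)}.$$

*Proof:* We first analyze Audit($p$) alone. Let $E_j=G-G_{\Lambda_j}\in[0,G]$. By Lemma 4, Follow($\Lambda_j$) has regret at most
$$(C-1)E_j-CE_{j+1}+5C\gamma G+\Lambda_p .$$
Because $(C-1)q_{j+1}=Cq_j$, the first two terms telescope when averaged over $j$. Their average is at most $Cq_0G\le Ce^{-(p-1)/C}G$. With Lemma 1, the regret of Audit($p$) is therefore at most
$$\Big(Ce^{-(p-1)/C}+5C\gamma-\frac1{z\ell}\Big)G+\Lambda_p\ \le\ C\big(e^{-(p-1)/C}-\gamma\big)_+T+\Lambda_p ,\tag{5}$$
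where we used $6C\ell\le z^2$. Its expected fraction of audited rounds is at most $(\ell+1)/z$.

Now let $T$ be arbitrary. Put $\ell=\lceil\log T\rceil+1$, and let $z$ be the least power of two that is at least $100N\ell/\kappa$. Then $\log z=O(\log Z)$, $C=O(\log N)$ and $\log Q=O(\log N\log Z)$. Both claims are trivial if $T<2z^3$.

Otherwise, let $T_0$ be the largest power of two not exceeding $T/z^3$. Run Audit($p$) independently on consecutive segments of length $T_0$, padding the last segment with zero rewards. There are at most $3z^3$ segments, and the total regret is at most the sum of their regrets.

The expected number of audits is at most $\kappa T/2$. By Hoeffding's inequality, the number exceeds $\kappa T$ with probability at most $e^{-\kappa^2T/(4T_0)}\le1/T$. Ceasing to audit when the budget is spent thus costs at most $1$. By (5),
$$\mathcal R(T,N,\kappa)\le2C\big(e^{-(p-1)/C}-\gamma\big)_+T+3z^4Q^p\sqrt T+1 .$$

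For the first claim, take $p=1+\lceil3C\ln z\rceil$, which makes the first term vanish. For the second, take $p=\lfloor\log T/(8\log Q)\rfloor$. If this is zero, the claim is trivial. Otherwise the second term is at most $3T^{3/4}$, and the first has the required form. ∎

## IV. A System That Resists Auditing

**Theorem 2** *There is a constant $C_0$ such that the following holds for all large $T$. Suppose that*
$$C_0\sqrt{\log T\,\log\log T}\le\log(1/\kappa)\le\log T,$$
*and let $M=\lceil3\log T/\log(1/\kappa)\rceil$. If $N\ge33(M+1)$, then*
$$\mathcal R(T,N,\kappa)\ge T/(\log T)^{O(M)} .$$
*This holds even with binary rewards and bijective transitions.*

The hard system can be read as a single program with $N$ states, whose repairs are the $N$ choices of initial value. We construct it at random and bound the average regret of any strategy.

### A. Construction

Put
$$N_0=33(M+1),\qquad \ell=\lceil\log T\rceil+1,\qquad n=\lfloor T^{1/M}/2\rfloor,\qquad \eta=\frac1{10\,\ell^3N_0^3}.$$
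For large $T$ we have $1\le n\le\kappa^{-1/3}$ and $(2n)^M\le T\le(4n)^M$.

**Tracks.** There are $N$ hidden *tracks*. Let $\sigma_1,\sigma_2,\dots$ be independent uniform bijections from the tracks to $V$, and let $\delta_t=\sigma_{t+1}\sigma_t^{-1}$. Track $a$ is thus the trajectory $(\sigma_t(a))_t$. Fix nested sets of tracks $S_0\supset S_1\supset\dots\supset S_M$ with $|S_i|=33(M+1-i)$.

**Nodes.** A node of level $i$ is an interval of $(2n)^i$ rounds. The root has level $M$ and starts at round 1. A node of level $i\ge1$ is divided into $2n$ equal parts. These are alternately *blanks* and children of level $i-1$, beginning with a blank. The nodes of level 0 are *leaves*.

Each node $v$ of level $i$ has a *winner* $w_v\in S_i$. In a leaf, its winner earns 1. All other rewards are 0.

**Winners.** The root's winner $w^*$ is uniform on $S_M$. Let $v$ be a node of level $i<M$ with parent $v'$, and let $g=|S_i|$. The node has a *base rate*
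$$\theta_v\in\Big[\frac1g+\frac{11}{g^2},\ \frac1g+\frac{22}{g^2}\Big],\tag{6}$$
specified below. Its winner is drawn, using fresh randomness, from the following law $\mu_v$. Each track $a\in S_{i+1}$ has mass $\theta_v+\eta\mathbf 1\{a=w_{v'}\}$. The remaining mass is spread evenly over the 33 tracks of $S_i\setminus S_{i+1}$.

By (6), this remaining mass lies between $11/g-\eta>0$ and $33/g$. Hence, for every track $a$,
$$\mu_v(a)\le\theta_v+\eta\mathbf 1\{a=w_{v'}\}\le2/g.\tag{7}$$
The first inequality is an equality for $a=w^*$.

**Base rates.** Each internal node numbers its children $1,\dots,n$. For each dyadic interval $I\subseteq[n]$, it draws an independent Laplace variable $X_I$ of scale $1/(4\ell^2N_0^2)$. The base rate of child $l$ is
$$\frac1g+\frac{16}{g^2}+\sum_{I\ni l}X_I,$$
clipped to the range (6), where $g$ is as in (6) for the child's level.

### B. What Survives a Blank

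A strategy *bridges* a node if it audits every round of one of that node's $n$ blanks. A strategy that does not bridge can keep hold of only one track between consecutive children. We express this as a simpler game.

Fix a node $v$ of level $i\ge1$ and a leaf $t$ in its $j$-th child. Write $S=S_i$, $g=|S|$, $H=S_{i-1}$ and $w=w_v$. Let $u_l$, $\nu_l$ and $\theta_l$ denote the winner, the winner's law and the base rate of child $l$.

In the *carrier game*, a player holds a track $a_1$, whose identity it is told only if $a_1\notin H$. For $l=1,\dots,j$, it observes the bit $\mathbf 1\{u_l=a_l\}$ and obtains $a_{l+1}$ by one of four moves:

- *keep* $a_l$;
- *take* $u_l$, which is allowed only if the bit is 0;
- *draw* uniformly from $H\setminus\{a_l,u_l\}$;
- *name* a track outside $H$ other than $a_l$.

For a strategy that never bridges $v$, let $t_l$ be the first unaudited round in the $l$-th blank of $v$.

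**Lemma 5** *Suppose that a strategy never bridges $v$. Condition on the winners and Laplace variables of all nodes outside the subtree of $v$, and on the run up to the choice of the live track $a_1$ in round $t_1$. Then $w$ has law $\mu_v$. Moreover, there is a carrier player for which $(w,a_{j+1})$ has the joint law of $w$ and the live track in round $t$.*

*Proof:* The conditioning involves no variable from the subtree of $v$, which gives the first claim. Let $a_l$ be the live track in round $t_l$ for $l\le j$, and let $a_{j+1}$ be the live track in round $t$.

The bijection $\rho=\sigma_{t_l+1}$ is uniform and independent of the past. Round $t_l$ is unaudited, so it reveals only $\rho(a_l)$. Give the strategy, in addition, $\rho(u_l)$ and the values of $\rho$ outside $H$. The law of these labels depends only on the bit $\mathbf 1\{u_l=a_l\}$, and on $a_l$ when $a_l\notin H$. The player can therefore generate them.

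The player can also generate all observations up to the choice of $a_{l+1}$. The transitions after round $t_l$ are independent uniform permutations, independent of $\rho$. The rules for drawing winners strictly below child $l$ treat all tracks of $H$ alike, apart from their dependence on $u_l$. Thus the law of the $\rho$-images of those winners depends only on the labels already generated.

Trace the configuration chosen for $a_{l+1}$ back to round $t_l+1$. If its label there is one of the revealed labels, the player keeps, takes or names accordingly. Otherwise its preimage under $\rho$ is uniform on $H\setminus\{a_l,u_l\}$, and the player draws. ∎

The next lemma limits both ways of reaching the winner. A player that changes tracks is hardly more likely to end on $w$ than a uniform choice is. A player also can hardly tell whether its initial track is worth keeping.

**Lemma 6** *Let $w$ have a law $\mu$ on $S$ with all masses at most $2/g$. Let $F$ be the event that the player makes some move other than keep. Then*
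$$\Pr[a_{j+1}=w]\le\mu(a_1)\Pr[F^c]+\Big(\frac1g+\frac{11}{g^2}\Big)\Pr[F]+3T^{-4}.$$

*Proof:* Fix $w$ and the initial track. A *history* lists the bits, the moves and the tracks $a_1,\dots,a_{j+1}$. Given the base rates, the probability of a history is a quantity depending only on its bits and moves, times one factor for each $l$:

| Move | Bit 1 | Bit 0 |
|---|---|---|
| keep or name | $\nu_l(a_l)$ | $1-\nu_l(a_l)$ |
| take | not allowed | $\nu_l(a_{l+1})$ |
| draw | $\nu_l(a_l)$ | $1-\nu_l(a_l)-\nu_l(a_{l+1})$ |

Let $\Omega$ be the event that all Laplace variables of $v$ have absolute value at most $1/(\ell N_0^2)$. Then $\Pr[\Omega^c]\le Te^{-4\ell}\le T^{-4}$.

A *run* is a maximal sequence of equal consecutive tracks in a history. Suppose that $x'$ is obtained from a history $x$ by changing the track of one run from $w$ to another member of $S$, or conversely. Suppose also that the new track differs from the tracks of the adjacent runs. We claim that
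$$\Pr[x,\Omega\mid w]\le e^{1/g}\Pr[x'\mid w],\tag{8}$$
where each history is evaluated from its own initial track.

The indices at which this run is kept form an interval, which is a union of at most $2\ell$ disjoint dyadic intervals. Add $\eta$ to their Laplace variables if the old track was $w$, and subtract $\eta$ otherwise. On $\Omega$, no clipping occurs before or after this shift. Since $\nu_l(a)=\theta_l+\eta\mathbf 1\{a=w\}$ on $S$, the keep factors of $x'$ after the shift equal those of $x$ before it.

The shift changes the Laplace density by a factor of at most $\exp(8\ell^3N_0^2\eta)$. At most two other factors change, one at each end of the run. Each of these is at least $1/N_0$ and changes by $\eta$. The total ratio is at most $\exp(10\ell^3N_0^2\eta)\le e^{1/g}$, which proves (8).

Consider the histories in $F$ whose last run is on $w$. Each permits at least $g-2$ replacements of that run. All the resulting histories are distinct and belong to $F$. Summing (8) and averaging over $w$ gives
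$$\Pr[F,\ a_{j+1}=w]\le\frac{e^{1/g}}{g-2}\Pr[F]+T^{-4}\le\Big(\frac1g+\frac5{g^2}\Big)\Pr[F]+T^{-4}.\tag{9}$$
If $a_1\notin S$, this proves the lemma.

Otherwise, let $f_1$ be the probability of $F$ when $a_1=w$, and let $f_0$ be its probability when $a_1\ne w$. By symmetry under permutations of $S$, these do not depend on the particular tracks.

Start from $a_1\ne w$. Replacing the second run, in at least $g-3$ ways, shows that the probability of a second run on $w$ is at most $e^{1/g}f_0/(g-3)+T^{-4}$. In every other history in $F$, the first run can be replaced by $w$. Hence
$$f_0\le e^{1/g}f_1+\frac{e^{1/g}}{g-3}f_0+2T^{-4}.$$
Since $\Pr[F]\le\max\{f_0,f_1\}$, we obtain $f_1\ge(1-3/g)\Pr[F]-2T^{-4}$. Therefore
$$\Pr[F^c,\ a_{j+1}=w]=\mu(a_1)(1-f_1)\le\mu(a_1)\Pr[F^c]+\frac6{g^2}\Pr[F]+2T^{-4}.$$
Adding (9) completes the proof. ∎

### C. Summing over the Levels

By (6), the chance of holding the winner after a change of track is no better than the base rate, which $w^*$ enjoys at every level. So a strategy cannot make up at the lower levels what it loses by failing to find $w^*$.

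*Proof of Theorem 2:* Choose one of the $n^M$ leaves uniformly at random, independently of the run. Let $a$ be the live track in that leaf, and let $v_i$ be the leaf's ancestor of level $i$. Define
$$\Delta_i=\Pr[a=w_{v_i}]-\Pr[w^*=w_{v_i}].$$
The average regret is at least $-n^M\Delta_0$.

Bridging a node of level $i\ge1$ requires $(2n)^{i-1}$ audits, and there are $n^{M-i}$ such nodes. Thus
$$\Pr[v_i\text{ is bridged}]\le\kappa T/n^{M-1}\le4^M\kappa^{2/3}.$$
Put $\varepsilon=2\cdot4^M\kappa^{2/3}+3T^{-4}$.

Fix $1\le i<M$. Modify the strategy so that it stops auditing just before it would bridge $v_i$. Apply Lemmas 5 and 6, together with (6) and (7). On $F^c$ the final track is $a_1$, so the modified strategy satisfies
$$\Pr[a=w_{v_i}]\le E\,\theta_{v_i}+\eta\Pr[a=w_{v_{i+1}}]+3T^{-4}.$$
The two strategies agree unless $v_i$ is bridged. The original strategy therefore satisfies the same inequality with $\varepsilon$ in place of $3T^{-4}$.

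The equality case of (7) gives $\Pr[w^*=w_{v_i}]=E\,\theta_{v_i}+\eta\Pr[w^*=w_{v_{i+1}}]$. Subtracting,
$$\Delta_i\le\eta\Delta_{i+1}+\varepsilon\qquad(1\le i<M).$$

At a leaf, the live track is chosen before any reward of that leaf is seen, so (7) directly gives $\Delta_0\le\eta\Delta_1$. At the root, Lemmas 5 and 6 apply with $\mu$ uniform and $g=33$, giving $\Delta_M\le-1/2+\varepsilon$. Consequently,
$$\Delta_0\le-\eta^M/2+\varepsilon .$$

We have $\log(4/\eta)=O(\log\log T)$ and $M\le4\log T/\log(1/\kappa)$. For large enough $C_0$, it follows that $(4/\eta)^M\le\kappa^{-1/2}$. Hence $\varepsilon\le3\eta^M\kappa^{1/6}\le\eta^M/4$ for large $T$.

The average regret is thus at least
$$n^M\eta^M/4\ \ge\ T(\eta/4)^M/4\ =\ T/(\log T)^{O(M)}.$$
Some fixed realization of the system attains this average. ∎

### D. The Threshold

**Corollary 1** *Let $\sqrt{\log T}\le N\le2^{(\log T)^{o(1)}}$, and let $\kappa=2^{-(\log T)^a}$ for a constant $a$. Then*
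$$\mathcal R(T,N,\kappa)=\begin{cases}T^{1/2+o(1)}&\text{if }0<a<1/2,\\[2pt] T\cdot2^{-(\log T)^{1-a+o(1)}}&\text{if }1/2<a<1.\end{cases}$$

*Proof:* Here $\log N=(\log T)^{o(1)}$ and $\log Z=\Theta((\log T)^a)$.

For $a<1/2$, use the first bound of Theorem 1. Regret $\Omega(\sqrt T)$ is unavoidable even for two stateless actions under full information [16, Section 3.7].

For $a>1/2$, use the second bound of Theorem 1 together with Theorem 2. In the latter, $M=O((\log T)^{1-a})$, so $N\ge33(M+1)$ for large $T$. ∎

## V. Conclusion

Spare computation can take the place of state renewal, and a vanishing fraction of the rounds is enough to obtain the optimal regret exponent. That fraction cannot be polynomially small. In the range of Corollary 1, the exponent changes from $1$ to $1/2$ at $\kappa=2^{-(\log T)^{1/2\pm o(1)}}$.

Our guarantees concern expected regret against inputs fixed in advance, and we have not optimized the constants. The hard system has $O(\log T/\log(1/\kappa))$ configurations. We therefore leave open the location of the threshold for each fixed $N$, as well as the tradeoff when $N$ is polynomial in $T$.
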